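\documentclass[a4paper,aps,pra,twocolumn,10pt]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{Inferring common ancestors via concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Strong dependencies between many observed variables can reveal a hidden ancestor that many of them share. Chaves, Luft, Maciel, Gross, Janzing and Sch\"olkopf made this quantitative: if each of the independent hidden ancestors has at most $m$ children, then $\sum_{i\neq j}I(V_i:V_j)\leq(m-1)H(V_j)$. Here, we give a short proof, based on the observation that the gap between the two sides is concave in the distribution of each ancestor. One may therefore take all ancestors to be constant, and then the left-hand side is zero. The argument needs only the concavity and non-negativity of entropies and conditional entropies of observed variables.
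\end{abstract}

\maketitle

\section{Introduction}

When dependent variables do not act on each other, one looks for hidden common causes. A basic question is how many of the variables a single cause has to reach. The candidate explanations are usually drawn as directed acyclic graphs (DAGs) \cite{Pearl}, and entropic inequalities allow one to reject some of them from observations alone \cite{SteudelAy,Fritz,CLG}.

The main theorem of Chaves \emph{et al.} \cite{Source} is such a test. It holds for any number of variables and uses only their pairwise distributions, extending a three-variable inequality of Fritz \cite{Fritz}. The original proof replaces observed variables by sets of ancestors. It then rearranges unions and intersections of these sets in a nested induction, and finally identifies the sets that result.

A shorter route is available from known results. Once the observed variables have been replaced by sets of ancestors, one can apply the decomposition of information of Steudel and Ay \cite[Prop.~6]{SteudelAy}. This is a form of Shearer's lemma \cite{CGFS} (see also \cite[Cor.~2.8]{GLSS}), and it can be proved by the chain-rule argument of Llewellyn and Radhakrishnan \cite{Radhakrishnan,Samotij}. Both routes have to keep track of the information held by overlapping sets of hidden variables.

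We avoid those sets altogether. It is well known that a \emph{linear} Bell inequality need only be checked for constant hidden variables \cite{Fine}. The same reduction works for any expression that is \emph{concave} in the distribution of each hidden variable separately. Our observation is that the gap in the inequality of Ref.~\cite{Source} has this property.

\subsection{Results}

We prove Theorem~1 of Ref.~\cite{Source}, for any number of variables and any $m$, in one step that uses no lemma beyond the concavity of conditional entropy.

Sec.~\ref{sec:setting} fixes the setting. Sec.~\ref{sec:three} illustrates the idea for three variables, and Sec.~\ref{sec:general} contains the general proof, which does not depend on the illustration. In Sec.~\ref{sec:compare} we compare it with the shortest earlier argument that we know. The supplemental material is not needed for the theorem. It translates the proof to information measures other than Shannon entropy.

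\section{The entropic description of common ancestor models}
\label{sec:setting}

\subsection{Common ancestor DAGs}

As in Ref.~\cite{Source}, all variables are discrete and their entropies are finite. A \emph{common ancestor (CM) DAG} has observed nodes $V_1,\dots,V_n$ and latent nodes $U_1,\dots,U_r$, and each of its arrows points from a latent node to an observed one. It \emph{explains} the distributions of the form
\begin{equation}
\label{eq:model}
p(v)=\sum_{u_1,\dots,u_r}\ \prod_{t=1}^{r}q_t(u_t)\prod_{i=1}^{n}p(v_i|\mathrm{pa}_i),
\end{equation}
where $\mathrm{pa}_i$ lists the values of the parents of $V_i$.

Suppose that one distribution $q_t$ varies while all other factors stay fixed. Then $p$ is explained by the same DAG and depends linearly on $q_t$. The marginal of a variable that is not a child of $U_t$ does not change.

\subsection{Concavity of conditional entropy}

If $p=\sum_u q(u)p_u$ is a finite or countable mixture of distributions of a pair $(A,B)$, then
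\begin{equation}
\label{eq:concave}
H_p(A|B)\geq\sum_u q(u)\,H_{p_u}(A|B).
\end{equation}
This is the textbook inequality $H(A|B)\geq H(A|B,U)$ \cite[Ch.~2]{CoverThomas}. Taking $B$ constant gives the same statement for $H(A)$. In particular, every component of positive weight again has finite entropies. Below, \emph{concave} always means that an inequality of the form \eqref{eq:concave} holds. Finite sums of concave functions are concave.

\section{Inference of common ancestors}

\subsection{Three variables}
\label{sec:three}

Let each pair among $V_1,V_2,V_3$ share one ancestor. We want to see why
\begin{equation*}
\Delta=H(V_1)-I(V_1:V_2)-I(V_1:V_3)
\end{equation*}
is non-negative. There are three ways to write this quantity:
\begin{align*}
\Delta&=H(V_1|V_2)+H(V_3|V_1)-H(V_3)\\
&=H(V_2|V_1)+H(V_1|V_3)-H(V_2)\\
&=H(V_1|V_2)+H(V_1|V_3)-H(V_1).
\end{align*}
In each line, only the last term can spoil concavity. But each ancestor misses one observed variable, so in one of the lines that term is constant. Thus $\Delta$ is concave in the distribution of each ancestor, and it suffices to check constant ancestors. For those, both mutual informations vanish.

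\subsection{Any number of variables}
\label{sec:general}

The general case is no harder.

\begin{theorem}[Chaves \emph{et al.} \cite{Source}]
\label{thm:main}
Let $m\geq1$. If the distribution of $V_1,\dots,V_n$ is explained by a CM DAG in which every latent variable has at most $m$ children, then for every $j$
\begin{equation}
\label{eq:main}
\sum_{i\neq j}I(V_i:V_j)\leq(m-1)H(V_j).
\end{equation}
\end{theorem}

\begin{proof}
Let $\Delta$ be the right-hand side minus the left-hand side, viewed as a function of the distribution $q$ of one latent variable $U$. By \eqref{eq:model} and \eqref{eq:concave}, entropies and conditional entropies of observed variables are concave in $q$, and $H(V_k)$ is constant if $V_k$ is not a child of $U$. Hence
\begin{equation}
\label{eq:two}
\begin{aligned}
-I(V_i:V_j)&=H(V_i|V_j)-H(V_i)\\
&=H(V_j|V_i)-H(V_j)
\end{aligned}
\end{equation}
is concave, except possibly when $V_i$ and $V_j$ are both children of $U$. There are at most $m-1$ such terms. Adding one of the $m-1$ copies of $H(V_j)$ to each of them turns it into $H(V_j|V_i)$. So $\Delta$ is a sum of concave functions of $q$.

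Since $q$ is a mixture of point masses, we can replace it by one of them without increasing $\Delta$. Do this for every latent variable. Then \eqref{eq:model} is a product distribution, for which $\Delta=(m-1)H(V_j)\geq0$.
\end{proof}

It is worth seeing where the causal assumptions enter. The independence of the ancestors lets us vary one distribution while keeping the others fixed. The bound on the number of children makes $\Delta$ concave along each such variation. Along other directions, concavity can fail. For instance, $n$ copies of a fair bit have $\Delta=m-n$, which is negative for $n>m$, although their distribution is a mixture of two distributions with $\Delta=0$.

The constant in \eqref{eq:main} is optimal for $n\geq m$. Equality holds if one ancestor sends a fair bit to $V_j$ and to $m-1$ other variables, while all remaining variables are constant.

\subsection{Comparison with earlier proofs}
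\label{sec:compare}

The shortest earlier argument known to us combines the first step of Ref.~\cite{Source} with the chain-rule proof of Shearer's lemma. Let $A_i$ index the common parents of $V_i$ and $V_j$, and put $[t]=\{1,\dots,t\}$. Written out, the argument reads
\begin{align*}
\sum_{i\neq j}I(V_i:V_j)
&\leq\sum_{i\neq j}I(U_{A_i}:V_j)\\
&=\sum_{i\neq j}\sum_{t\in A_i}I(U_t:V_j|U_{A_i\cap[t-1]})\\
&\leq\sum_{i\neq j}\sum_{t\in A_i}I(U_t:V_j|U_{[t-1]})\\
&\leq(m-1)\sum_{t}I(U_t:V_j|U_{[t-1]})\\
&=(m-1)I(U_{[r]}:V_j)\\
&\leq(m-1)H(V_j).
\end{align*}
The first line requires the conditional independence of $V_i$ and $V_j$ given $U_{A_i}$, together with the data processing inequality. The second and fifth lines are chain rules, taken in a common order. The third needs a lemma stating that conditioning on further independent variables cannot lower the mutual information \cite[Lemma~2]{SteudelAy}. The fourth exchanges the sums and counts children.

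Of these steps, only the count of children remains in Sec.~\ref{sec:general}. That proof uses no data processing, no chain-rule expansion and no sets of ancestors. Its single formula \eqref{eq:two} is the definition of mutual information, and the only model in which $\Delta$ is ever evaluated is one with independent variables.

The tools themselves are old. Eq.~\eqref{eq:concave} is the sub-modularity of entropy, on which the earlier proofs also rest. The convexity of mutual information at a fixed marginal is standard \cite[Thm.~2.7.4]{CoverThomas}, as is passing to extreme points one factor at a time. Independent variables are also treated one by one in Finner's generalization of H\"older's inequality \cite{Finner} and in the covariance decomposition of Kela \emph{et al.} \cite{Kela}. What is new, to our knowledge, is the separate concavity of $\Delta$ and the resulting proof of Theorem~\ref{thm:main}.

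\section{Conclusions}

Although the common ancestor inequality is non-linear in the probabilities, it can be verified like a Bell inequality, by checking constant hidden variables. The proof also explains the coefficient $m-1$: it bounds the number of terms whose concavity a single ancestor can spoil, and one copy of $H(V_j)$ repairs each of them.

Like the theorem, the proof concerns classical ancestors. For $m=2$ the inequality is known to hold for quantum ancestors as well \cite{CMG}. Our reduction does not settle that case, because an extremal quantum source may be entangled and can still create dependencies.

\begin{thebibliography}{99}

\bibitem{Pearl}
J.~Pearl, \emph{Causality}, 2nd ed. (Cambridge University Press, 2009).

\bibitem{SteudelAy}
B.~Steudel and N.~Ay, Information-theoretic inference of common ancestors, Entropy \textbf{17}, 2304 (2015). Statement numbers refer to arXiv:1010.5720.

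\bibitem{Fritz}
T.~Fritz, Beyond Bell's theorem: correlation scenarios, New J. Phys. \textbf{14}, 103001 (2012), arXiv:1206.5115.

\bibitem{CLG}
R.~Chaves, L.~Luft, and D.~Gross, Causal structures from entropic information: geometry and novel scenarios, New J. Phys. \textbf{16}, 043001 (2014), arXiv:1310.0284.

\bibitem{Source}
R.~Chaves, L.~Luft, T.~O.~Maciel, D.~Gross, D.~Janzing, and B.~Sch\"olkopf, Inferring latent structures via information inequalities, in \emph{Proc. 30th Conference on Uncertainty in Artificial Intelligence} (2014), arXiv:1407.2256.

\bibitem{CGFS}
F.~R.~K.~Chung, R.~L.~Graham, P.~Frankl, and J.~B.~Shearer, Some intersection theorems for ordered sets and graphs, J. Combin. Theory Ser. A \textbf{43}, 23 (1986).

\bibitem{GLSS}
D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan, A tail bound for read-$k$ families of functions, arXiv:1205.1478 (2012).

\bibitem{Radhakrishnan}
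J.~Radhakrishnan, Entropy and counting, in \emph{IIT Kharagpur Golden Jubilee Volume} (2003).

\bibitem{Samotij}
W.~Samotij, Entropy methods in combinatorics, arXiv:2607.24414 (2026), Sec.~3.

\bibitem{Fine}
A.~Fine, Hidden variables, joint probability, and the Bell inequalities, Phys. Rev. Lett. \textbf{48}, 291 (1982).

\bibitem{CoverThomas}
T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, 2006).

\bibitem{Finner}
H.~Finner, A generalization of H\"older's inequality and some probability inequalities, Ann. Probab. \textbf{20}, 1893 (1992).

\bibitem{Kela}
A.~Kela, K.~von Prillwitz, J.~{\AA}berg, R.~Chaves, and D.~Gross, Semidefinite tests for latent causal structures, arXiv:1701.00652 (2017).

\bibitem{CMG}
R.~Chaves, C.~Majenz, and D.~Gross, Information-theoretic implications of quantum causal structures, Nat. Commun. \textbf{6}, 5766 (2015), arXiv:1407.3800.

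\end{thebibliography}

\begin{widetext}
\section{Supplemental Material}

Theorem~\ref{thm:main} is a statement about distributions, but its proof in Ref.~\cite{Source} applies to any set function $H$ that obeys the polymatroidal axioms and the $d$-separation relations of the DAG. Our argument extends to that setting if, instead of fixing an ancestor, we condition on it.

Put $W_t=(U_1,\dots,U_t)$, with $W_0$ empty. The chain rule gives
\begin{equation*}
I(V_i:V_j|W_{t-1})\leq I(V_i,U_t:V_j|W_{t-1})=I(V_i:V_j|W_t)+I(U_t:V_j|W_{t-1}).
\end{equation*}
The same holds with $i$ and $j$ exchanged. These two bounds correspond to the two lines of \eqref{eq:two}, and together they yield
\begin{equation*}
I(V_i:V_j|W_{t-1})\leq I(V_i:V_j|W_t)+\min_{k\in\{i,j\}}I(U_t:V_k|W_{t-1}).
\end{equation*}
If $V_k$ is not a child of $U_t$, then $W_{t-1}$ $d$-separates the two, since every path between them has a child of $U_t$ as a collider. The minimum is therefore non-zero for at most $m-1$ indices $i\neq j$, so
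\begin{equation*}
\sum_{i\neq j}I(V_i:V_j|W_{t-1})\leq\sum_{i\neq j}I(V_i:V_j|W_t)+(m-1)\,I(U_t:V_j|W_{t-1}).
\end{equation*}
Apply this for $t=1,\dots,r$. As $W_r$ $d$-separates any two observed variables, we obtain
\begin{equation*}
\sum_{i\neq j}I(V_i:V_j)\leq(m-1)\,I(W_r:V_j)\leq(m-1)H(V_j).
\end{equation*}
No term was subtracted, so this form also applies to discrete variables of infinite Shannon entropy, with the convention $0\cdot\infty=0$.
\end{widetext}

\end{document}
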